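\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{\bf Convergence of the Adaptive Subspace method\\ without ordered importance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Adaptive Subspace (AdaSub) method searches for the best model under a selection criterion by solving small, adaptively sampled sub-problems. It is known to converge under the ordered importance property (OIP). We prove almost sure convergence of the unchanged algorithm under a weaker, weighted condition that involves no ordering of the variables. For Gaussian designs with $p$ variables and $s$ detectable signals of equal size, the new condition holds once the sample size satisfies $n\gg s\log p$, whereas OIP fails throughout the range $s\log p\ll n\ll s^2$. We also prove non-asymptotic error bounds, with a number of iterations that is linear in $p$ for finding the best model, and we determine the exact almost sure rates of all selection probabilities. For an arbitrary criterion, we give a necessary and sufficient condition for convergence at a polynomial rate to have positive probability. As a consequence of these results, AdaSub with the Extended BIC is variable selection consistent for high-dimensional Gaussian designs.
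\end{abstract}

\section{Introduction}

In many regression problems the number $p$ of candidate variables exceeds the sample size $n$, and only a few of the candidates are expected to matter. The standard setting is the linear model
\begin{equation}\label{eq:model}
Y_i=\mu+\sum_{j=1}^p\beta_jX_{i,j}+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent errors $\epsilon_i\sim N(0,\sigma^2)$ and a small active set $S_0=\{j:\beta_j\ne0\}$. A natural estimator of $S_0$ is the model $S^*$ that optimizes an $\ell_0$-type criterion, but computing $S^*$ is a hard combinatorial problem.

Staerk, Kateri and Ntzoufras (2021) approach this problem with the Adaptive Subspace (AdaSub) method. Their main theorem states that AdaSub converges almost surely to $S^*$ under the ordered importance property (OIP). They leave three problems open: to weaken this condition, to quantify the speed of convergence under it, and to prove consistency when $p$ grows with $n$. We address all three, without modifying the algorithm.

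Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:method} recalls the method. Section~\ref{sec:limits} introduces the weighted importance property (WIP) and presents the convergence theorem and the results on speed. Section~\ref{sec:regression} shows that WIP holds in high-dimensional regression problems in which OIP fails. Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendix.

\section{Background and motivation}\label{sec:background}

The Extended BIC (EBIC) of Chen and Chen (2008) charges the penalty $\log n+2\gamma\log p$ per variable. Under an identifiability condition it is consistent for $p=O(n^k)$ and $\gamma>1-1/(2k)$. Such a guarantee concerns the exact optimizer, so it is useful for a search algorithm only if the algorithm reaches that optimizer.

For AdaSub this question is studied by Staerk (2018) and Staerk et al.\ (2021). To our knowledge, the weakest available condition for convergence is the variant OIP' in the appendix of the latter paper. Both OIP and OIP' allow the variables of $S^*$ to be treated one after another. Both therefore need a first variable that is selected from \emph{every} subset of $S^*$ containing it. The analytical results on speed in that paper assume more, namely that each variable of $S^*$ is selected whenever it is sampled. This is a finite-sample version of the partial faithfulness of B\"uhlmann, Kalisch and Maathuis (2010).

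Later work has concentrated on other algorithms. Staerk, Kateri and Ntzoufras (2024) prove ergodicity of a Metropolized version of AdaSub for posterior sampling. Liu and Ro\v{c}kov\'a (2023) give regret bounds for Thompson Variable Selection. Tian and Feng (2023) analyse iterated random subspace screening under a stepwise detection condition, and Liu and Zheng (2026) prove exact selection for an adaptive minipatch method. These methods use different sampling or updating rules, and their guarantees do not apply to AdaSub.

Our starting point is the analysis of greedy sparse recovery under the restricted isometry property of Cand\`es and Tao (2005). There, no particular signal has to be found in a given step, because it is enough that the energy of the missed signals contracts (Needell and Tropp, 2009). We show that a contraction of this kind also suffices for AdaSub. The difficulty is that AdaSub learns about a variable only when it samples it, so different variables are evaluated at different, adaptively chosen times. We overcome this with an inequality that compares the selection probabilities with ordinary time averages. Its proof combines a potential function with inverse probability weighting, a device familiar from adversarial bandits (Auer et al., 2002).

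\section{The Adaptive Subspace (AdaSub) method}\label{sec:method}

\subsection{Notation and assumptions}

Let $\cP=\{1,\dots,p\}$, let $\mathcal M$ be a family of subsets of $\cP$ containing $\emptyset$, and let $C:\mathcal M\to\mathbb R$ be a criterion computed from the data. The data are fixed until Section~\ref{sec:regression}. For $V\subseteq\cP$ put
\[
f(V)=\operatorname*{arg\,max}_{S\subseteq V,\ S\in\mathcal M}C(S).
\]
As in Staerk et al.\ (2021), these maximizers are assumed to be unique. The $C$-optimal model is $S^*=f(\cP)$, of size $s^*$. We leave aside the trivial case $S^*=\emptyset$. Directly from the definition,
\begin{equation}\label{eq:basic}
f(V)=S^*\iff S^*\subseteq V,\qquad\qquad
f(V)\subseteq V'\subseteq V\ \Longrightarrow\ f(V')=f(V).
\end{equation}
We write $V+j=V\cup\{j\}$ and $V-j=V\setminus\{j\}$, and $w(J)=\sum_{j\in J}w_j$ for weights $w_j$. For $\bs r\in[0,1]^p$, let $P_{\bs r}$ be the law of a random set $V$ that contains each $j$ independently with probability $r_j$. Define the polynomial map $\bs g=(g_1,\dots,g_p)$ by
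\[
g_j(\bs r)=P_{\bs r}\big(j\in f(V+j)\big).
\]

\subsection{The algorithm}

Fix $q\in(0,p)$ and $K>0$, and start from $r_j^{(0)}=q/p$. In iteration $t$, AdaSub draws $V^{(t)}$ from $P_{\bs r^{(t-1)}}$, computes $S^{(t)}=f(V^{(t)})$, and sets
\[
r_j^{(t)}=\frac{q+K\sum_{u\le t}1\{j\in S^{(u)}\}}{p+K\sum_{u\le t}1\{j\in V^{(u)}\}},\qquad j\in\cP.
\]
After $T$ iterations it returns $\hat S_{\rm b}$, the best of $S^{(1)},\dots,S^{(T)}$, and the thresholded model $\hat S_\rho=\{j:r_j^{(T)}>\rho\}$, where $\rho\in(0,1)$. We denote by $R_t$ the number of iterations $u\le t$ with $S^{(u)}\ne S^*$.

\section{Limiting properties of AdaSub}\label{sec:limits}

AdaSub \emph{converges to $S^*$} if $\bs r^{(t)}$ tends almost surely to the indicator vector $\bs 1_{S^*}$. OIP asks for an enumeration $k_1,\dots,k_{s^*}$ of $S^*$ such that $k_i\in f(V)$ whenever $\{k_1,\dots,k_i\}\subseteq V$. To state our condition, let
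\[
B(V)=\{j\in S^*:\ j\notin f(V+j)\}
\]
be the set of optimal variables that are rejected when they are offered together with $V$.

\begin{definition}
The criterion has the \emph{weighted importance property (WIP)} if there are positive weights $(w_j)_{j\in S^*}$ with sum one and a constant $\theta\in[0,1)$ such that
\begin{equation}\label{eq:WIP}
w(B(V))\le\theta\,w(S^*\setminus V)\qquad\text{for all }V\subseteq\cP.
\end{equation}
\end{definition}

Thus the rejected part of $S^*$ must weigh less than the missing part. Every variable of $S^*$ is allowed to be rejected in some subspaces.

OIP implies WIP with any $\theta\in(0,1)$. Indeed, take $w_{k_i}$ proportional to $(\theta/(1+\theta))^i$. If $k_i$ is the first variable missing from $V$, then $B(V)\subseteq\{k_{i+1},\dots,k_{s^*}\}$, and this set has weight at most $\theta w_{k_i}$. If none is missing, then $B(V)=\emptyset$.

\begin{theorem}\label{thm:main}
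If WIP holds, then AdaSub converges to $S^*$ for all $q\in(0,p)$ and $K>0$.
\end{theorem}

The appendix proves this under a still weaker condition WIP', which also contains OIP' (Theorem~\ref{thm:mainprime}). The main idea is the almost sure inequality
\begin{equation}\label{eq:key}
r_j^{(t)}\ \ge\ \frac1t\sum_{u=0}^{t-1}g_j(\bs r^{(u)})-o(1),
\end{equation}
valid for every criterion. It says that, in the long run, a variable is rated at least as highly as if it had been added to every sampled subspace. This restricts the possible limit points of the algorithm.

\begin{theorem}\label{thm:limitset}
Let $\cL$ be the set of limit points of $(\bs r^{(t)})$. For every criterion, almost surely, each $\bs r\in\cL$ satisfies
\[
y_j\le r_j\le\max_{\cL}g_j\qquad\text{for all }j\in\cP,
\]
for some $\bs y$ in the convex hull of $\bs g(\cL)$.
\end{theorem}

To see how WIP enters, put $\ell(\bs r)=\sum_{j\in S^*}w_j(1-r_j)$. Taking expectations in \eqref{eq:WIP} gives $\ell(\bs g(\bs r))\le\theta\ell(\bs r)$. Theorem~\ref{thm:limitset} then gives $\max_\cL\ell\le\theta\max_\cL\ell$, so that $\ell$ vanishes on $\cL$. The requirement $\theta<1$ cannot be relaxed to $\theta\le1$.

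\begin{example}
Let $p=2$ and $C(\{1,2\})>C(\emptyset)>\max_jC(\{j\})$. Then \eqref{eq:WIP} holds with equal weights and $\theta=1$. The two variables are always selected together, so $r_j=W/Z_j$ with a common numerator $W$, where $Z_j$ is $p/K$ plus the number of times $j$ has been sampled. The conditional mean increment of $r_1+r_2$ is
\[
-(r_1-r_2)\Big(\frac{r_1}{Z_1+1}-\frac{r_2}{Z_2+1}\Big)\le0 .
\]
By Fatou's lemma, $P(\bs r^{(t)}\to(1,1))\le q/2<1$.
\end{example}

We next bound the error after finitely many iterations. The bounds apply in particular under OIP.

\begin{theorem}\label{thm:finite}
Suppose that WIP holds. Fix $\kappa\in(\theta,1)$ and put
\[
t_0=\frac1{1-\kappa}\Big(1+\frac pq+\frac pK\log\frac pq+\frac{6K}{(\kappa-\theta)q}\Big),
\qquad
\cE_T=\frac{(t_0/T)^{1-\kappa}}{\min_jw_j}.
\]
Then the following hold for every $T\in\mathbb N$.
\begin{enumerate}
\item[(a)] $E\sum_{j\in S^*}w_j\big(1-r_j^{(T)}\big)\le(t_0/T)^{1-\kappa}$.
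\item[(b)] $P(S^{(T+1)}\ne S^*)\le\cE_T$ and $P(S^*\not\subseteq\hat S_\rho)\le\cE_T/(1-\rho)$.
\item[(c)] If $q\le\rho p/2$ and $k\in\mathbb N$ satisfies $4k(p+Kk)\le qT$, then
\[
P(\hat S_\rho\not\subseteq S^*)\le\frac{200\,s^*}{\kappa\rho^2}\,\cE_T+3pe^{-\rho k/2}.
\]
\end{enumerate}
\end{theorem}

For fixed $w$ and $\theta$, and $q\log(p/q)\le K\le p$, the model $S^*$ is therefore found with any prescribed probability below one in $O(p/q)$ iterations. This order is optimal, since a given variable is still unsampled after $T$ iterations with probability $(1-q/p)^T$. Under OIP, Staerk et al.\ (2021) observed the linear dependence on $p$ in simulations.

The asymptotic rates depend only on the models obtained by leaving out one variable of $S^*$. Call $S^*$ \emph{separated} if the models $f(S^*-i)$, $i\in S^*$, are pairwise distinct. For distinct $i,j\in S^*$, draw an edge $i\to j$ if $j\notin f(S^*-i)$.

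\begin{theorem}\label{thm:rates}
Let the criterion be arbitrary.
\begin{enumerate}
\item[(a)] Suppose that $S^*$ is separated, as is the case under WIP or WIP'. Then the graph is acyclic and the event $\{\bs r^{(t)}\to\bs1_{S^*}\}$ has positive probability. Let $d_j$ be the number of edges in a longest directed path ending at $j$. Almost surely on that event, there are random constants $\xi_j,\xi\in(0,\infty)$ such that
\[
1-r_j^{(t)}\sim\xi_j\frac{(\log t)^{d_j}}t\quad(j\in S^*),\qquad
r_j^{(t)}\sim\frac{\xi_j}{\sqrt t}\quad(j\notin S^*),
\]
and $R_t\sim\xi(\log t)^{1+\max_jd_j}$. Moreover, variables outside $S^*$ are selected only finitely often.
\item[(b)] If $S^*$ is not separated, then $\sum_{t\ge1}t^{-1}\|\bs r^{(t)}-\bs1_{S^*}\|_1=\infty$ almost surely.
\end{enumerate}
In particular, convergence to $\bs 1_{S^*}$ at a polynomial rate has positive probability if and only if $S^*$ is separated.
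\end{theorem}

Under WIP or WIP', the rates in (a) hold with probability one. Logarithmic factors of a similar kind occur in triangular P\'olya urns (Janson, 2006).

\section{High-dimensional linear regression}\label{sec:regression}

Centre the response and the columns of the design matrix and divide them by $\sqrt n$. Call the results $\bs y$ and $\bs A=(\bs a_1,\dots,\bs a_p)$. Let $\Pi_S$ be the orthogonal projection onto the columns indexed by $S$, and put $Q(S)=\|\bs y-\Pi_S\bs y\|^2$. We consider
\begin{equation}\label{eq:crit}
C(S)=-n\log Q(S)-\lambda|S|,\qquad\mathcal M=\{S:|S|\le m\},
\end{equation}
and write $\nu=\lambda/n>0$. Staerk et al.\ (2021) allow all models with $|S|<n-2$. Here, as is customary in consistency results for the EBIC, the bound $m$ will be small relative to $n$.

The first result is deterministic.

\begin{theorem}\label{thm:RIP}
Let $S_0\subseteq\cP$ have size $s$ with $1\le s\le m/2$. Let $\bs b$ be the least squares coefficient vector on $S_0$, and let $v=Q(S_0)>0$. Suppose that $f$ is well defined and that, for some $\eta\in(0,1)$ and $\delta\le\sqrt\eta/10$,
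\begin{enumerate}
\item[(R1)] $(1-\delta)\|\bs u\|^2\le\|\bs{Au}\|^2\le(1+\delta)\|\bs u\|^2$ whenever $\bs u$ has at most $m+s$ non-zero entries;
\item[(R2)] $Q(S_0\cup N)\ge v\,e^{-(1-\eta)\nu|N|}$ for all $N\subseteq\cP\setminus S_0$ with $|N|\le m$;
\item[(R3)] $\nu s\le1/100$, and $b_j^2\ge100\,\nu v$ for all $j\in S_0$.
\end{enumerate}
Then $S^*=S_0$, and WIP holds with $w_j=b_j^2/\|\bs b\|^2$ and $\theta=1/3$.
\end{theorem}

Condition (R2) says that adding variables to $S_0$ would not pay even with a slightly smaller penalty. The isometry constant $\delta$ need not decrease with $s$. For Gaussian designs this leads to a quadratic gap between WIP and OIP.

\begin{theorem}\label{thm:gauss}
In model \eqref{eq:model}, let the $X_{i,j}$ be independent standard normal variables, independent of the errors. Put $s=|S_0|$ and $\beta_{\min}=\min_{j\in S_0}|\beta_j|$. Let $n,p\to\infty$ with
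\[
\liminf\frac{\lambda}{\log p}>2,\qquad 1\le s\le\frac m2,\qquad m\lambda=o(n),\qquad\beta_{\min}\ge12\,\sigma\sqrt{\lambda/n}.
\]
\begin{enumerate}
\item[(a)] With probability tending to one, the data are such that $S^*=S_0$ and WIP holds with $\theta=1/3$ and $1/\min_jw_j\le2\chi$, where $\chi=\|\bs\beta\|^2/\beta_{\min}^2$. For such data AdaSub converges to $S_0$.
\item[(b)] If in addition $|\beta_j|=\beta_{\min}$ for all $j\in S_0$ and $n=o(s^2)$, then OIP and OIP' both fail with probability tending to one.
\end{enumerate}
\end{theorem}

The condition on $\lambda$ covers the EBIC with $p=O(n^k)$ and $\gamma>1-1/(2k)$. For example, both parts apply with $\gamma=1$, $p=n^2$, $s=\lfloor n^{3/4}\rfloor$ and $m=2s$.

Part (a) and Theorem~\ref{thm:finite} with $\kappa=1/2$ give consistency after an explicit number of iterations. We have $P(\hat S_{\rm b}=S_0)\to1$ if $T/(t_0\chi^2)\to\infty$. For fixed $\rho$ and $q\le\rho p/2$, the choice $k=\lceil4\rho^{-1}\log p\rceil$ shows that $P(\hat S_\rho=S_0)\to1$ if $T/\{t_0(s^2\chi^2+\log^2p)\}\to\infty$.

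\section{Discussion}\label{sec:discussion}

AdaSub does not need an order in which the optimal variables can be learned. A weighted contraction is enough, and it holds in sparse regression far beyond the range of OIP.

Some questions remain. We do not claim that WIP' is necessary for almost sure convergence: the equivalence in Theorem~\ref{thm:rates} concerns polynomial convergence with positive probability. Our bounds count iterations and do not include the cost of solving each sub-problem exactly. Finally, the results of Section~\ref{sec:limits} place no restriction on the design, but we have verified WIP only under a restricted isometry condition. It would be useful to verify it for strongly correlated designs.

\appendix
\section{Appendix}

Section~\ref{app:conv} proves the convergence theorems, Sections~\ref{app:finite} and~\ref{app:rates} the results on speed, and Section~\ref{app:reg} the results for linear regression.

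\subsection{Theoretical details on convergence}\label{app:conv}

Let $\cF_t$ be generated by $V^{(1)},\dots,V^{(t)}$. Put
\[
W_j^{(t)}=\frac qK+\sum_{u\le t}1\{j\in S^{(u)}\},\qquad
Z_j^{(t)}=\frac pK+\sum_{u\le t}1\{j\in V^{(u)}\},\qquad
H_t=\frac pK+t,
\]
and $U_j^{(t)}=Z_j^{(t)}-W_j^{(t)}$. When $j$ is fixed we write $W_t$, $Z_t$, $r_t=W_t/Z_t$ and $g_t=g_j(\bs r^{(t)})$. The initial values $W_0,Z_0,U_0$ do not depend on $j$. Let $z_t=1\{j\in V^{(t)}\}$ and $\phi_t=1\{j\in f(V^{(t)}+j)\}$. The increments of $Z$ and $W$ in iteration $t$ are $z_t$ and $z_t\phi_t$. Given $\cF_{t-1}$, the variables $z_t$ and $\phi_t$ are independent, with means $r_{t-1}$ and $g_{t-1}$.

Like Staerk et al.\ (2021), we use the following result.

\begin{theorem}[Dubins and Freedman, 1965]\label{thm:DF}
Let $E_t\in\cF_t$ and $\pi_t=P(E_t\mid\cF_{t-1})$. Almost surely, $\sum_t1_{E_t}<\infty$ on $\{\sum_t\pi_t<\infty\}$, and $\sum_{u\le t}1_{E_u}\sim\sum_{u\le t}\pi_u$ on $\{\sum_t\pi_t=\infty\}$.
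\end{theorem}

The digamma function $\psi$ satisfies $\psi(a+1)=\psi(a)+1/a$ and $1/a\le\psi'(a)\le1/a+1/a^2$ for $a>0$. Hence $D_t=\psi(Z_t)-\psi(W_t)$ satisfies
\begin{equation}\label{eq:D}
-\log r_t\le D_t\le-\log r_t+\frac{1-r_t}{W_t}.
\end{equation}
If $z_t=1$, then $D_t=D_{t-1}+1/Z_{t-1}-\phi_t/W_{t-1}$. For $L_t=(Z_t-1)D_t$ this gives the exact identity
\begin{equation}\label{eq:L}
L_t-L_{t-1}=z_t\Big(1+D_{t-1}-\frac{\phi_t}{r_{t-1}}\Big).
\end{equation}

\begin{lemma}\label{lem:key}
For each $j$, almost surely, $Z_t\to\infty$, inequality \eqref{eq:key} holds, and
\begin{equation}\label{eq:clock}
\limsup_tr_t\le\limsup_tg_t,\qquad\qquad\sum_{u\le t}\frac{z_u}{r_{u-1}}\sim t.
\end{equation}
\end{lemma}

\begin{proof}
Since $r_t\ge W_0/H_t$, Theorem~\ref{thm:DF} gives $Z_t\sim\sum_{u<t}r_u\to\infty$. It also shows that $W_t$ is either bounded or asymptotic to $\sum_{u<t}r_ug_u$. This proves the first part of \eqref{eq:clock}. So far the argument is that of Staerk et al.\ (2021).

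The conditional mean increment of $Z_t^2/W_t$ is at most $r_t(2Z_t+1)/W_t\le2+1/Z_0$. Therefore $E[r_t^{-2}]\le E[Z_t^2/W_t]/W_0=O(t)$, and so $E[r_t^{-1}]=O(\sqrt t)$. The variables $z_u/r_{u-1}$ and $z_u\phi_u/r_{u-1}$ have conditional means $1$ and $g_{u-1}$, and second moments $O(\sqrt u)$. As $\sum_uu^{-3/2}<\infty$, the strong law for square integrable martingales gives the second part of \eqref{eq:clock} and
\begin{equation}\label{eq:ipw}
\sum_{u\le t}\frac{z_u\phi_u}{r_{u-1}}=\sum_{u<t}g_u+o(t).
\end{equation}
Now sum \eqref{eq:L} and use $Z_t=Z_0+\sum_{u\le t}z_u$. Since $0\le D_t=O(\log t)$, we obtain
\begin{align*}
\sum_{u\le t}\frac{z_u\phi_u}{r_{u-1}}
&=\sum_{u\le t}z_u(1+D_{u-1}-D_t)+(Z_0-1)(D_0-D_t)\\
&\le\sum_{u\le t}z_u\Big(1+\log\frac{r_t}{r_{u-1}}+\frac1{W_{u-1}}\Big)+O(\log t)\\
&\le\sum_{u\le t}\frac{z_u}{r_{u-1}}\Big(r_t+\frac1{Z_{u-1}}\Big)+O(\log t),
\end{align*}
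by \eqref{eq:D} and $1+\log a\le a$. By \eqref{eq:clock} and $Z_t\to\infty$, the last line is $tr_t+o(t)$. Together with \eqref{eq:ipw}, this proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limitset}]
The set $\cL$ is compact, and the distance from $\bs r^{(t)}$ to $\cL$ tends to zero. Hence $\limsup_tg_j(\bs r^{(t)})=\max_\cL g_j$, and the upper bound follows from \eqref{eq:clock}. Also, the averages $t^{-1}\sum_{u<t}\bs g(\bs r^{(u)})$ approach the convex hull of $\bs g(\cL)$, which is compact. Given $\bs r\in\cL$, choose a subsequence along which $\bs r^{(t)}\to\bs r$ and these averages converge to some $\bs y$. The lower bound follows from \eqref{eq:key}.
\end{proof}

\begin{definition}
For an ordered partition $J_1,\dots,J_h$ of $S^*$, put $I_l=J_1\cup\dots\cup J_l$, $I_0=N_{-1}=\emptyset$ and
\[
N_l=\{j\in\cP:\ j\notin f(V)\text{ whenever }I_l\subseteq V\subseteq\cP\setminus N_{l-1}\},\qquad0\le l\le h.
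\]
The criterion satisfies \emph{WIP'} if there are such a partition, positive weights and $\theta\in[0,1)$ for which
\begin{equation}\label{eq:WIPprime}
w(B(V)\cap J_l)\le\theta\,w(J_l\setminus V)
\quad\text{whenever }1\le l\le h\text{ and }I_{l-1}\subseteq V\subseteq\cP\setminus N_{l-1}.
\end{equation}
\end{definition}

Taking $V=S^*$ shows inductively that $N_l\cap S^*=\emptyset$, and then $N_h=\cP\setminus S^*$ by \eqref{eq:basic}. WIP implies WIP' with $h=1$. The condition OIP' of Staerk et al.\ (2021) requires singletons $J_l=\{k_l\}$ such that $k_l\in f(V)$ whenever $I_l\subseteq V\subseteq\cP\setminus N_{l-1}$. It makes the left side of \eqref{eq:WIPprime} zero, so it also implies WIP'.

\begin{theorem}\label{thm:mainprime}
If WIP' holds, then AdaSub converges to $S^*$.
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:limitset}. Suppose that every $\bs r\in\cL$ equals one on $I_l$ and zero on $N_{l-1}$, which is true for $l=0$. For such $\bs r$ we have $I_l\subseteq V\subseteq\cP\setminus N_{l-1}$ with $P_{\bs r}$-probability one. So $g_j$ vanishes on $\cL$ for $j\in N_l\setminus N_{l-1}$. By the upper bound in Theorem~\ref{thm:limitset}, every $\bs r\in\cL$ vanishes on $N_l$.

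If $l<h$, put $\ell(\bs r)=\sum_{j\in J_{l+1}}w_j(1-r_j)$. For $\bs r\in\cL$ we may now take $P_{\bs r}$-expectations in \eqref{eq:WIPprime} for the block $J_{l+1}$, which gives $\ell(\bs g(\bs r))\le\theta\ell(\bs r)$. Since $\ell$ is affine and non-increasing in each coordinate, the lower bound in Theorem~\ref{thm:limitset} yields
\[
\max_\cL\ell\le\max_\cL(\ell\circ\bs g)\le\theta\max_\cL\ell .
\]
Thus every $\bs r\in\cL$ equals one on $I_{l+1}$. Induction up to $l=h$ gives $\cL=\{\bs1_{S^*}\}$.
\end{proof}

\subsection{Non-asymptotic bounds}\label{app:finite}

The next lemma is a finite-time version of \eqref{eq:key}. It again holds for every criterion.

\begin{lemma}\label{lem:finite}
Let $\tau=p/q+(p/K)\log(p/q)$. For every $j\in\cP$, $t\in\mathbb N$ and $\varepsilon\in(0,1]$,
\[
t\,E[1-r_t]\le\tau+\frac{6K}{\varepsilon q}+\sum_{u=0}^{t-1}E\big[1-g_u+\varepsilon(1-r_u)\big].
\]
\end{lemma}

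\begin{proof}
Consider
\[
\Lambda_t=L_t+\Phi(Z_t,H_t),\qquad\Phi(Z,H)=H-Z-(Z-1)\{\psi(H)-\psi(Z)\}.
\]
The recursion for $\psi$ gives
\[
\Phi(Z,H+1)-\Phi(Z,H)=1-\frac{Z-1}H,\qquad
\Phi(Z+1,H+1)-\Phi(Z,H+1)=\psi(Z)-\psi(H+1).
\]
We combine these with \eqref{eq:L} and omit the index $t$ on the right. Using \eqref{eq:D} and $\psi(H+1)-\psi(Z)\ge1/H+\log(H/Z)$, we find
\begin{align}
E[\Lambda_{t+1}-\Lambda_t\mid\cF_t]
&=1-g-\frac{Z-1}H+r\{1+D+\psi(Z)-\psi(H+1)\}\notag\\
&\le1-g-\frac ZH+r\Big(1+\log\frac Z{rH}\Big)+(1-r)\Big(\frac1H+\frac1Z\Big)\notag\\
&\le1-g+\frac{2(1-r)}Z.\label{eq:drift}
\end{align}

We claim that $\Lambda_t-\Lambda_0\ge t(1-r_t)-\tau$. If $Z_t\le1$, then $j$ has not yet been sampled, and $\Lambda_t-\Lambda_0=\Phi(Z_0,H_t)\ge t$. If $Z_t>1$, then $\psi(H)-\psi(Z)=\sum_{i=0}^{H-Z-1}(Z+i)^{-1}\le\log\frac{H-1}{Z-1}$. Consequently
\[
\Lambda_t\ge H-Z-(Z-1)\log\frac{r(H-1)}{Z-1}\ge(H-1)(1-r)\ge t(1-r)-1.
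\]
Also $\Lambda_0\le Z_0D_0\le\tau-1$ by \eqref{eq:D}. This proves the claim.

Finally, since $1/Z=r/W$,
\[
\frac{2(1-r_u)}{Z_u}\le\varepsilon(1-r_u)+\frac{2K}q\,r_u1\{Z_u<2/\varepsilon\},
\]
and $E\sum_ur_u1\{Z_u<2/\varepsilon\}=E\sum_uz_{u+1}1\{Z_u<2/\varepsilon\}\le\lceil2/\varepsilon\rceil\le3/\varepsilon$. Summing \eqref{eq:drift} completes the proof.
\end{proof}

From now on let
\[
x_j^{(t)}=|r_j^{(t)}-1_{S^*}(j)|,\qquad\bar x_t=\sum_{j\in\cP}x_j^{(t)},\qquad x_t^*=\sum_{j\in S^*}x_j^{(t)}.
\]
By \eqref{eq:basic} we have
\begin{equation}\label{eq:err}
P(S^{(t+1)}\ne S^*\mid\cF_t)=1-\prod_{i\in S^*}r_i^{(t)}\le x_t^*,\qquad
g_j(\bs r^{(t)})\le x_t^*\quad(j\notin S^*),
\end{equation}
and
\begin{equation}\label{eq:counts}
U_i^{(t)}\le U_0+R_t,\quad Z_i^{(t)}\ge t-R_t\quad(i\in S^*),\qquad
W_j^{(t)}\le W_0+R_t\quad(j\notin S^*).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
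(a) Let $\alpha_t=E\sum_{j\in S^*}w_jx_j^{(t)}\le1$. Apply Lemma~\ref{lem:finite} with $\varepsilon=\kappa-\theta$, sum with the weights $w_j$ and use WIP. This gives
\[
t\alpha_t\le(1-\kappa)t_0-1+\kappa\sum_{u<t}\alpha_u .
\]
The assertion is trivial for $t\le t_0$. For $t>t_0$, the induction hypothesis gives
\[
\sum_{u<t}\alpha_u\le1+\int_0^t\min\{1,(t_0/u)^{1-\kappa}\}\,du
=1+t_0+\frac{t_0^{1-\kappa}t^\kappa-t_0}\kappa .
\]
Hence $t\alpha_t\le t_0^{1-\kappa}t^\kappa$.

(b) By (a), $E[x_T^*]\le\cE_T$. Now use \eqref{eq:err} and Markov's inequality.

(c) Put $c=\rho^2/(100s^*)$. By (a) and \eqref{eq:err}, $E[R_T]\le2T\cE_T/\kappa$. So $P(R_T>cT)\le2\cE_T/(\kappa c)$, which is the first term of the bound. We may assume that this term is below one. Then $U_0\le t_0\le cT/2$ and $T\ge200$.

Let $t_1=\lceil T/2\rceil$. If $t_1\le t\le T$ and $R_t\le cT$, then \eqref{eq:counts} gives $x_t^*\le4cs^*\le\rho/25$. Fix $j\notin S^*$ and let $M_t=\exp(W_t-\rho Z_t/2)$. At such a time $t$, conditionally on $j$ being sampled next, $M_t$ is multiplied by a factor of mean
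\[
\{1+(e-1)g_t\}e^{-\rho/2}\le e^{-0.4\rho}\le1-\rho/4.
\]
Since $M_t>1$ implies $r_t>\rho/2$, it follows that
\[
E[M_{t+1}\mid\cF_t]\le(1-\rho r_t/4)M_t\le(1-\rho^2/8)M_t+\rho^2/8 .
\]
As $q\le\rho p/2$, we have $M_{t_1}\le\exp(R_{t_1})$. The events $\{R_t\le cT\}$ decrease in $t$, so
\[
E\big[M_T1\{R_T\le cT\}\big]\le1+e^{cT}(1-\rho^2/8)^{T/3}\le2 .
\]
If $r_T>\rho$ and $j$ has been sampled at least $k$ times, then $M_T\ge e^{\rho k/2}$. Jointly with $R_T\le cT$, this has probability at most $2e^{-\rho k/2}$.

Until $j$ has been sampled $k$ times, $r_t\ge q/(p+Kk)$. The probability of fewer than $k$ samples is thus at most the probability that a binomial variable with mean at least $4k$ is below $k$. By Chernoff's bound this is at most $e^{-k}$. A union bound over $j$ finishes the proof.
\end{proof}

\subsection{Exact rates}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
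\emph{Step 1: the graph.} If $i\to j$, then $f(S^*-i)\subseteq S^*-j$. Hence $C(f(S^*-i))\le C(f(S^*-j))$, and by uniqueness equality forces the two models to coincide. So a separated $S^*$ has an acyclic graph.

If $f(S^*-i)=f(S^*-j)$ with $i\ne j$, then $i\to j$ and $j\to i$. This is impossible under WIP'. Indeed, by symmetry we may suppose that $j$ lies in an earlier block than $i$, or in the same block with $w_j\ge w_i$. Then $V=S^*-i$ violates \eqref{eq:WIPprime} for the block of $j$.

\emph{Step 2: linearization.} In Steps 2--4, $S^*$ is separated. For $j\in S^*$ let $\pi_j^{(t)}$ be the conditional probability, given $\cF_t$, that $U_j$ increases in iteration $t+1$. An increase requires $V^{(t+1)}\not\supseteq S^*$. The event $V^{(t+1)}=S^*-i$ has conditional probability between $x_i^{(t)}(1-\bar x_t)$ and $x_i^{(t)}$, and it increases $U_j$ exactly when $i\to j$. All other sets not containing $S^*$ have total conditional probability at most $\bar x_tx_t^*$. Therefore
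\begin{equation}\label{eq:lin}
\Big|\pi_j^{(t)}-\sum_{i:\,i\to j}x_i^{(t)}\Big|\le\bar x_tx_t^* .
\end{equation}
Given $\varepsilon\in(0,1)$, put $v_j=(\varepsilon/s^*)^{d_j}$, so that $\sum_{j:\,i\to j}v_j\le\varepsilon v_i$. By \eqref{eq:lin} there is $\eta\in(0,1)$ such that
\begin{equation}\label{eq:local}
\sum_{j\in S^*}v_j\pi_j^{(t)}\le2\varepsilon\sum_{j\in S^*}v_jx_j^{(t)}\qquad\text{whenever }\bar x_t\le\eta .
\end{equation}
Put $\Gamma_t=\sum_{j\in S^*}v_jU_j^{(t)}$, and recall that $x_j^{(t)}=U_j^{(t)}/Z_j^{(t)}$ for $j\in S^*$.

\emph{Step 3: convergence has positive probability.} Take $\varepsilon=1/8$ and $\zeta=\eta/p$. For a large $t_1$, condition on $V^{(1)}=\dots=V^{(t_1)}=\cP$, an event of positive probability on which $\Gamma_{t_1}=\Gamma_0$. Let $\varsigma$ be the first time $t\ge t_1$ at which
\[
\sum_{u\le t}\frac{1\{S^{(u)}\ne S^*\}}u>\frac\zeta{16s^*}
\qquad\text{or}\qquad r_j^{(t)}>\frac\zeta2\ \text{ for some }j\notin S^*.
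\]
For $t_1\le t<\varsigma$ we have $R_t\le\zeta t/(16s^*)$. If $t_1$ is large, \eqref{eq:counts} then gives $Z_i^{(t)}\ge t/2$ for $i\in S^*$ and $x_t^*\le\zeta/4$, and hence $\bar x_t\le\eta$.

By \eqref{eq:local}, $E[\Gamma_{t+1}\mid\cF_t]\le(1+\frac1{2t})\Gamma_t$ at these times. Thus $E[\Gamma_t1\{t<\varsigma\}]\le2\Gamma_0\sqrt{t/t_1}$. Since $x_t^*\le2\Gamma_t/(t\min_jv_j)$ before $\varsigma$, \eqref{eq:err} gives
\[
E\sum_{u\le\varsigma}\frac{1\{S^{(u)}\ne S^*\}}u=O\Big(\sum_{t\ge t_1}t^{-2}\sqrt{t/t_1}\Big)=O(1/t_1).
\]
So stopping for the first reason has probability $O(1/t_1)$.

For $j\notin S^*$ we have $g_t\le\zeta/4$ before $\varsigma$. Hence $\exp(W_t-\zeta Z_t/2)$, started at $t_1$ and stopped at $\varsigma$, is a supermartingale. It exceeds one with probability at most $\exp(W_0-\zeta t_1/2)$. It follows that $P(\varsigma=\infty)>0$ for large $t_1$. On this event Kronecker's lemma gives $R_t=o(t)$, so $x_t^*\to0$ by \eqref{eq:counts}. Then $\bar x_t\to0$ by \eqref{eq:err} and \eqref{eq:clock}.

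\emph{Step 4: the rates.} Work on $\{\bar x_t\to0\}$, and allow implied constants to be random. Theorem~\ref{thm:DF} gives $Z_j^{(t)}\sim t$ and $U_j^{(t)}\le O(1)+2\sum_{u<t}\pi_j^{(u)}$ for $j\in S^*$. With $\varepsilon=1/64$ in \eqref{eq:local}, we get
\[
\Gamma_t\le O(1)+\frac18\sum_{1\le u<t}\frac{\Gamma_u}u .
\]
By Gronwall's inequality, $\Gamma_t=O(t^{1/8})$. Hence $x_t^*=O(t^{-7/8})$, and $R_t=O(t^{1/8})$ by \eqref{eq:err} and Theorem~\ref{thm:DF}.

Let $j\notin S^*$. By \eqref{eq:clock} and $Z_t\to\infty$,
\begin{equation}\label{eq:square}
\sum_{u\le t}\frac{z_uZ_{u-1}}{W_{u-1}}\sim t,\qquad\sum_{u\le t}z_uZ_{u-1}\sim\frac{Z_t^2}2 .
\end{equation}
Thus $Z_t^2\ge(2W_0+o(1))t$, and $r_t=O(t^{-3/8})$ by \eqref{eq:counts}. In particular $\sum_t\bar x_tx_t^*<\infty$. The conditional probability that $j$ is selected is at most $r_tx_t^*$, which is summable. So $W_t$ is eventually equal to a finite value $W_\infty$. Now \eqref{eq:square} gives $Z_t^2\sim2W_\infty t$, that is, $\xi_j=\sqrt{W_\infty/2}$.

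For $j\in S^*$ the errors in \eqref{eq:lin} are summable. If $d_j=0$, Theorem~\ref{thm:DF} shows that $U_j^{(t)}$ has a finite limit $\xi_j\ge U_0>0$. For $d_j\ge1$, the same theorem and induction on $d_j$ give
\[
U_j^{(t)}\sim\xi_j(\log t)^{d_j},\qquad\xi_j=\frac1{d_j}\sum_{i:\,i\to j,\ d_i=d_j-1}\xi_i>0 .
\]
Dividing by $Z_j^{(t)}\sim t$ gives the rate of $1-r_j^{(t)}$. The probability in \eqref{eq:err} is asymptotic to $x_t^*$, so one more application of Theorem~\ref{thm:DF} gives the rate of $R_t$.

\emph{Step 5: part (b).} Let $f(S^*-i)=f(S^*-j)$ with $i\ne j$, and put
\[
M_t=U_0+\#\big\{u\le t:\ V^{(u)}\in\{S^*-i,\ S^*-j\}\big\}.
\]
Then $M_t\le U_i^{(t)}+U_j^{(t)}$, so $x_i^{(t)}+x_j^{(t)}\ge M_t/H_t$. Given $\cF_t$, the count therefore increases with probability at least $c_tM_t$, where $c_t=(1-\bar x_t)_+/H_t$.

On the event $\mathcal A=\{\sum_t\bar x_t/t<\infty\}$ we have $\sum_{u<t}c_u=\log t+O(1)$. By Theorem~\ref{thm:DF}, the time $\varsigma$ of the first increase is almost surely finite on $\mathcal A$. For $t\ge\varsigma$ we have $M_t>1$ and
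\[
E\Big[\frac1{M_{t+1}-1}\,\Big|\,\cF_t\Big]\le\frac1{M_t-1}-\frac{c_tM_t}{M_t(M_t-1)}\le\frac{e^{-c_t}}{M_t-1}.
\]
So $\exp(\sum_{\varsigma\le u<t}c_u)/(M_t-1)$ is a non-negative supermartingale from time $\varsigma$ on, and is almost surely bounded. On $\mathcal A$ this gives $\liminf M_t/t>0$, and hence $\liminf\bar x_t>0$. That contradicts the definition of $\mathcal A$, so $P(\mathcal A)=0$.
\end{proof}

\subsection{Theoretical details on linear regression}\label{app:reg}

\begin{proof}[Proof of Theorem~\ref{thm:RIP}]
Write $\bs y=\bs A_{S_0}\bs b+\bs e$, so that $\bs A_{S_0}^T\bs e=0$ and $\|\bs e\|^2=v$. Fix $V$ and put
\[
S=f(V),\qquad M=S_0\setminus S,\qquad N=S\setminus S_0,\qquad\Delta=\|\bs b_M\|,
\]
and $B=\{j\in S_0:j\notin f(V+j)\}$. By \eqref{eq:basic}, $f(V+j)=S$ for $j\in B$. Hence
\begin{equation}\label{eq:sets}
B\subseteq M\subseteq B\cup(S_0\setminus V).
\end{equation}

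\emph{Step 1: false positives.} Condition (R2) and the inequality $C(S)\ge C(S\cap S_0)$ give
\[
ve^{-(1-\eta)\nu|N|}\le Q(S)\le e^{-\nu|N|}Q(S\cap S_0)\le e^{-\nu|N|}\{v+(1+\delta)\Delta^2\}.
\]
It follows that
\begin{equation}\label{eq:N}
\eta\nu|N|v\le(1+\delta)\Delta^2 .
\end{equation}
Moreover, $\|\Pi_S\bs e\|^2\le\|\Pi_{S_0\cup N}\bs e\|^2=v-Q(S_0\cup N)\le\nu|N|v$.

\emph{Step 2: the residual.} The residual of the fit on $S$ is $\bs h=\bs A_M\bs b_M+\bs e-\bs A_S\bs u$, where
\[
\bs u=(\bs A_S^T\bs A_S)^{-1}\bs A_S^T(\bs A_M\bs b_M+\bs e).
\]
For $l\in N$, the entry $u_l$ is the fitted coefficient of $\bs a_l$. Condition (R1) gives $\|\bs A_S^T\bs A_M\|\le\delta$, so by Step 1
\begin{equation}\label{eq:u}
\|\bs u\|\le\frac{\delta\Delta}{1-\delta}+\sqrt{\frac{\nu|N|v}{1-\delta}}\le\frac{1.22\,\Delta}{\sqrt\eta}.
\end{equation}
The vector $\bs c=\bs A_M^T\bs h$ therefore satisfies $\|\bs c-\bs b_M\|\le\delta\Delta+\delta\|\bs u\|\le\Delta/4$.

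\emph{Step 3: rejected variables.} We claim that
\begin{equation}\label{eq:c}
c_j^2\le\frac1{32}\Big(\frac{\Delta^2}s+b_j^2\Big),\qquad j\in B.
\end{equation}
If $|S|<m$, then $C(S+j)\le C(S)$, so $c_j^2/\|\bs a_j\|^2\le Q(S)-Q(S+j)\le\nu Q(S)$. Thus $c_j^2\le1.1\,\nu(v+1.1\Delta^2)$, and \eqref{eq:c} follows from (R3).

If $|S|=m$, then $|N|\ge s$. By the first inequality in \eqref{eq:u}, some $l\in N$ has
\[
u_l^2\le\frac{\|\bs u\|^2}{|N|}\le\frac{2\Delta^2}{81s}+\frac{20}9\nu v .
\]
Exchanging $l$ for $j$ cannot improve the criterion. Since $\bs a_l^T\bs h=0$,
\[
Q(S)\le Q(S-l+j)\le\|\bs h+u_l\bs a_l-c_j\bs a_j\|^2\le Q(S)-(1-\delta)c_j^2+(1+\delta)u_l^2 .
\]
So $c_j^2\le\frac{11}9u_l^2$, and \eqref{eq:c} again follows from (R3).

\emph{Step 4: conclusion.} Summing \eqref{eq:c} gives $\|\bs c_B\|\le\Delta/4$. By Step 2, $\|\bs b_B\|\le\Delta/2$. With \eqref{eq:sets} this yields $4\|\bs b_B\|^2\le\|\bs b_B\|^2+\|\bs b_{S_0\setminus V}\|^2$, that is,
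\[
\|\bs b_B\|^2\le\tfrac13\|\bs b_{S_0\setminus V}\|^2 .
\]
For $V=\cP$ we get $B=M=\emptyset$, and then $N=\emptyset$ by \eqref{eq:N}. Hence $S^*=S_0$, and the last display is WIP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
The vectors $\sqrt n\,\bs a_j$ are independent standard Gaussian vectors in the space of centred vectors, which has dimension $n-1$. For almost every design, a tie between two models is a non-trivial quadratic equation in $\bs y$. So $f$ is almost surely well defined. Fix $\eta\in(0,1)$ with $(1-\eta)^2\liminf\lambda/\log p>2$.

The singular values of a $d\times k$ standard Gaussian matrix with $k\le d$ lie within $\sqrt k+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $k=\min(2m,p)$ and $u^2=6m\log p$. A union bound shows that (R1) holds for some $\delta=o(1)$, with probability tending to one.

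Next, condition on the design and fix $N$ of size $k\le m$. The ratio $Q(S_0\cup N)/v$ is distributed as a product of independent ${\rm Beta}(a_i,1/2)$ variables, where $a_i=(n-1-s-i)/2$ for $i=1,\dots,k$. For $u=(1-\eta)n/2$, the moment of order $-u$ of the $i$th factor is
\[
\frac{\Gamma(a_i-u)\,\Gamma(a_i+1/2)}{\Gamma(a_i)\,\Gamma(a_i-u+1/2)},
\]
which tends to $\eta^{-1/2}$ uniformly in $i\le m$. By Markov's inequality and a union bound, (R2) fails with probability at most
\[
\sum_{k\ge1}\big(2\eta^{-1/2}\,p\,e^{-(1-\eta)^2\lambda/2}\big)^k\to0 .
\]

Finally, $v/\sigma^2\to1$ in probability. Given a design satisfying (R1), each $b_j-\beta_j$ is centred normal with variance at most $\sigma^2/\{n(1-\delta)\}$. Except with probability at most $pe^{-(1-\delta)\lambda/2}\to0$, we therefore have
\begin{equation}\label{eq:b}
|b_j-\beta_j|\le\sigma\sqrt\nu\le|\beta_j|/12\qquad\text{for all }j\in S_0.
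\end{equation}
Then $b_j^2\ge121\sigma^2\nu$, which gives (R3), and $\|\bs b\|^2/\min_jb_j^2\le(13/11)^2\chi\le2\chi$. Now apply Theorems~\ref{thm:RIP} and~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
By changing the signs of columns, we may assume that $\beta_j=\beta>0$ on $S_0$. Note that $s\to\infty$ and
\begin{equation}\label{eq:var}
\nu(\sigma^2+s\beta^2)\le\big(1/144+o(1)\big)\beta^2 .
\end{equation}
When $S^*=S_0$, both OIP and OIP' require some $j\in S_0$ such that
\begin{equation}\label{eq:first}
j\in f(J+j)\qquad\text{for all }J\subseteq S_0-j.
\end{equation}
For each $j$ we construct a chain of sets $J$ along which the coefficient of $\bs a_j$ changes sign in small steps, and we show that this contradicts \eqref{eq:first}. Let $\hat{\bs\beta}(J)$ be the least squares coefficient vector on $J+j$.

\emph{Step 1: the chain.} For $i\in S_0-j$ put $G_i=\sqrt n\,\bs a_i^T\bs a_j/\|\bs a_j\|$, and put $G_0=\bs\epsilon^T\bs a_j/(\sigma\|\bs a_j\|)$. These are independent standard normal variables. The chain starts at $\emptyset$ and adds the elements of $J^+=\{i\in S_0-j:G_i>0\}$ in increasing order of index.

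Condition on $\bs a_j$ and all the $G_i$, which fixes the chain. The components of $\sqrt n\,\bs a_i$, $i\ne j$, and of $\bs\epsilon/\sigma$ orthogonal to $\bs a_j$ and to the constant vector remain independent standard Gaussian vectors. The coefficients $\hat\beta_i(J)$, $i\in J$, are those of the regression on these components. In that regression the omitted signals act as independent Gaussian noise. So, given also the columns in $J$, the difference $\hat\beta_i(J)-\beta$ is centred normal with variance at most
\[
n^{-1}(\sigma^2+s\beta^2)\big[(\bs A_{J+j}^T\bs A_{J+j})^{-1}\big]_{ii}.
\]
A centred normal variable exceeds $\sqrt{8\lambda}$ standard deviations in absolute value with probability at most $e^{-4\lambda}\le p^{-8}$. We take a union bound over $O(s^3)$ such events and use (R1) and \eqref{eq:var}. With probability tending to one, for all $j\in S_0$, all $J$ in the chain of $j$ and all $i\in J$,
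\begin{equation}\label{eq:good}
|\hat\beta_i(J)-\beta|\le\frac\beta4,\qquad
|\sigma G_0|\le\frac{\beta\sqrt n}4,\qquad
\Big|\sigma G_0+\beta\sum_{l\in S_0-j}G_l\Big|\le\frac{\beta\sqrt n}4 .
\end{equation}

Since $E(G_i)_+=(2\pi)^{-1/2}\in(1/3,1/2)$, Chernoff's bound shows that, with probability tending to one and for all $j$,
\begin{equation}\label{eq:signs}
\sum_i(G_i)_+\le\frac s2,\qquad\sum_i(-G_i)_+\ge\frac s3,\qquad\#\{i:G_i<0\}\ge\frac s3,
\end{equation}
where $i$ ranges over $S_0-j$. With probability tending to one we also have $\nu\|\bs y\|^2\le\beta^2/100$, by \eqref{eq:var}, and
\[
\delta_0:=\|\bs A_{S_0}^T\bs A_{S_0}-\bs I\|\le5\sqrt{s/n},
\]
by the singular value bound with $k=s$ and $u=\sqrt s$. Work on all these events and those of part (a), with $n$ large, and fix $j$.

\emph{Step 2: the sign changes in small steps.} The normal equation for $\bs a_j$ reads
\[
\sqrt n\,\|\bs a_j\|\,\hat\beta_j(J)=\sqrt n\,\|\bs a_j\|\beta+\sigma G_0+\beta\sum_{i\in S_0\setminus(J+j)}G_i+\sum_{i\in J}\{\beta-\hat\beta_i(J)\}G_i .
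\]
By \eqref{eq:good}, this is positive for $J=\emptyset$. By \eqref{eq:good} and \eqref{eq:signs}, for $J=J^+$ it is at most $\beta(2\sqrt n-s/3+s/8)$, which is negative because $n=o(s^2)$. For consecutive sets $J$ and $J+i$ of the chain, the omitted variable formula gives
\begin{equation}\label{eq:step}
|\hat\beta_j(J)-\hat\beta_j(J+i)|
\le|\hat\beta_i(J+i)|\,\big\|(\bs A_{J+j}^T\bs A_{J+j})^{-1}\bs A_{J+j}^T\bs a_i\big\|
\le\frac{5\beta}4\,\frac{\delta_0}{1-\delta_0}\le7\beta\sqrt{\frac sn}.
\end{equation}

\emph{Step 3: selection keeps the coefficient away from zero.} Let $J$ belong to the chain, and let $J'\subset J$ omit $k\ge1$ of its elements. By (R1) and \eqref{eq:good},
\[
Q(J'+j)-Q(J+j)\ge(1-\delta)k(3\beta/4)^2\ge k\beta^2/2 .
\]
On the other hand, $(e^{\nu k}-1)Q(J+j)\le2\nu k\|\bs y\|^2\le k\beta^2/50$. Hence $C(J'+j)<C(J+j)$. If \eqref{eq:first} holds, it follows that $f(J+j)=J+j$, and in particular $C(J+j)>C(J)$.

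By \eqref{eq:signs}, the set $J+j$ omits at least $s/3$ signals. So (R1) and \eqref{eq:b} give $Q(J+j)\ge s\beta^2/4$. Therefore
\[
(1+\delta)\hat\beta_j(J)^2\ge Q(J)-Q(J+j)\ge\nu Q(J+j)\ge\nu s\beta^2/4 .
\]
Thus $|\hat\beta_j(J)|\ge\beta\sqrt{\lambda s/(5n)}$ along the whole chain. Since $\lambda\to\infty$, this bound and \eqref{eq:step} rule out a change of sign, contrary to Step 2. So \eqref{eq:first} fails for every $j\in S_0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{auer} Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32, 48--77.

\bibitem{bkm} B\"uhlmann, P., Kalisch, M. and Maathuis, M. H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. \emph{Biometrika} 97, 261--278.

\bibitem{ct} Cand\`es, E. J. and Tao, T. (2005). Decoding by linear programming. \emph{IEEE Transactions on Information Theory} 51, 4203--4215.

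\bibitem{cc} Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika} 95, 759--771.

\bibitem{ds} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

\bibitem{df} Dubins, L. E. and Freedman, D. A. (1965). A sharper form of the Borel--Cantelli lemma and the strong law. \emph{Annals of Mathematical Statistics} 36, 800--807.

\bibitem{janson} Janson, S. (2006). Limit theorems for triangular urn schemes. \emph{Probability Theory and Related Fields} 134, 417--452.

\bibitem{lz} Liu, X. and Zheng, L. (2026). Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126.

\bibitem{lr} Liu, Y. and Ro\v{c}kov\'a, V. (2023). Variable selection via Thompson sampling. \emph{Journal of the American Statistical Association} 118, 287--304.

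\bibitem{nt} Needell, D. and Tropp, J. A. (2009). CoSaMP: iterative signal recovery from incomplete and inaccurate samples. \emph{Applied and Computational Harmonic Analysis} 26, 301--321.

\bibitem{s18} Staerk, C. (2018). \emph{Adaptive Subspace Methods for High-Dimensional Variable Selection}. Dissertation, RWTH Aachen University.

\bibitem{skn21} Staerk, C., Kateri, M. and Ntzoufras, I. (2021). High-dimensional variable selection via low-dimensional adaptive learning. \emph{Electronic Journal of Statistics} 15, 830--879. arXiv:1905.00105.

\bibitem{skn24} Staerk, C., Kateri, M. and Ntzoufras, I. (2024). A Metropolized adaptive subspace algorithm for high-dimensional Bayesian variable selection. \emph{Bayesian Analysis} 19, 261--291.

\bibitem{tf} Tian, Y. and Feng, Y. (2023). RaSE: a variable screening framework via random subspace ensembles. \emph{Journal of the American Statistical Association} 118, 457--468.

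\end{thebibliography}

\end{document}
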